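\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Om}{\Omega}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Vc}{\mathcal V}
\newcommand{\K}{\mathbb K}
\newcommand{\pa}{\partial}
\newcommand{\pb}{\bar\partial}
\newcommand{\tz}{\tilde z}
\newcommand{\tP}{\tilde P}

\title{Universal illuminations for two-photon photoacoustic\\ tomography of smooth planar media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, in two dimensions, one finite set of illuminations determines the diffusion, single-photon absorption, two-photon absorption and Gr\"uneisen coefficients of every smooth medium in two-photon photoacoustic tomography. The coefficients are assumed positive, and the diffusion coefficient is known on the boundary. Any 376 distinct intensities of any smooth positive boundary pattern then suffice. No genericity or smallness is required of the medium, the pattern or the intensities. If the medium is known near the boundary, any 376 distinct smooth illuminations suffice, provided that three of them are ordered. An explicit example shows that, without ordering, even a continuum of illuminations can fail. In any dimension, ten intensities determine a real-analytic medium whose diffusion coefficient is known on the boundary. The proof combines an invariant algebraic curve, a volume-expanding flow, and Loewner's theorem on operator monotone functions.
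\end{abstract}

\section{Introduction}

Hybrid imaging methods use one physical effect to create contrast and another to read it out at high resolution; see the survey \cite{Bal}. In photoacoustic tomography (PAT), absorbed light produces an initial pressure, which is recovered from ultrasound measured on the surface. The second, quantitative, step is to find the coefficients of the medium from that pressure. We study this step for two-photon PAT (2P-PAT), in which part of the absorption is quadratic in the light intensity.

In the model of \cite{BRZ,RZ}, a boundary illumination $g\ge0$ produces a photon density $u\ge0$ that solves
\begin{equation}\label{pde}
-\nabla\cdot(D\nabla u)+\sigma u+\mu u^2=0\quad\text{in }\Om,\qquad u=g\quad\text{on }\pa\Om .
\end{equation}
Here $D$ is the diffusion coefficient, and $\sigma$ and $\mu$ are the single-photon and two-photon absorption coefficients. With $\Gamma$ the Gr\"uneisen coefficient, the internal datum is
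\begin{equation}\label{data}
H=\Gamma(\sigma u+\mu u^2)\quad\text{in }\Om .
\end{equation}

For $\mu=0$, two well-chosen illuminations determine $(D,\sigma)$ when $\Gamma$ is known \cite{BU}, but no amount of data determines all three coefficients \cite{BR}. For $\mu>0$, Ren and Zhang \cite{RZ} recovered $(\sigma,\mu)$ from two ordered illuminations when $D$ and $\Gamma$ are known. They also analyzed the linearized problem for $(D,\sigma,\mu)$. Gupta, Mishra and Roy \cite{GMR} developed a sparse reconstruction of $(\sigma,\mu)$ in planar domains and tested it with the uniform illuminations $g=1$ and $g=2$. Lai, Ren and Zhou \cite{LRZ} recovered $(D,\sigma,\mu)$, for known $\Gamma$, from derivatives of the data at zero intensity. The same linearization technique recovers $\Gamma$, among other coefficients, for a nonlinear Helmholtz system \cite{RS}.

These works leave three questions. First, can all four coefficients be recovered together? This is stated to be impossible in \cite{RZ,GMR,LRZ}, but the argument given does not show it (Remark \ref{rem:RZ}). Secondly, are finitely many experiments of finite amplitude enough? Thirdly, can these experiments be fixed once and for all? Illuminations in hybrid problems are often adapted to the unknown medium \cite{BU}, or taken generic or random \cite{AC,Alb}. The exceptional choices then depend on the medium, and nothing is guaranteed for a prescribed choice such as uniform light. Choices independent of the medium are known for linear PAT \cite{ADFV}.

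In this article, we answer all three questions affirmatively for smooth positive coefficients in the plane. If $D$ is known on $\pa\Om$, then \emph{any} 376 distinct intensities of \emph{any} smooth positive pattern determine $(D,\sigma,\mu,\Gamma)$. For example, $g=1,2,\dots,376$ works for every medium on every smooth bounded planar domain. If the medium is known near $\pa\Om$, the illuminations may be arbitrary distinct smooth ones, as long as three of them are ordered (Theorem \ref{th:main}). This is not a matter of counting equations: we exhibit two media that agree near the boundary and have the same data for all rotations of a non-uniform pattern. In any dimension, ten intensities suffice for real-analytic media with $D$ known on $\pa\Om$ (Theorem \ref{th:analytic}).

The proof does not try to avoid critical points of the solutions. If two media have the same data, then, where they differ in a suitable sense, the solutions lie on an algebraic curve of bounded degree. Sufficiently many solutions force a component of this curve to be invariant under differentiation. Expanding that component at infinity gives an identity for the coefficients alone, which we propagate along a volume-expanding flow. Bounding the number of solutions by differentiation and B\'ezout's theorem is an idea from differential algebra \cite{HP,FL}, and the expansion is in the spirit of the Painlev\'e test \cite{WTC}. The flow is a nonlinear counterpart of the one generated by a quotient of two solutions in \cite{BR}. At the boundary we show that the photon density is an operator monotone function of the intensity. This uses the method of Hamilton's maximum principle for matrices \cite{Ham}, and divided differences of the kind studied in \cite{Hei}.

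The rest of the article is arranged as follows. Section \ref{sec:problem} formulates the identification problem and puts it in a normal form. Section \ref{sec:theory} develops the three tools just described, and Section \ref{sec:unique} proves the uniqueness theorems. Section \ref{sec:examples} gives two examples of non-uniqueness, and Section \ref{sec:concl} concludes.

\section{An identification problem}\label{sec:problem}

Let $\Om\subset\mathbb R^n$, $n\ge2$, be a bounded connected open set with $C^\infty$ boundary and outer unit normal $\nu$. A \emph{medium} is a quadruple $(D,\sigma,\mu,\Gamma)$ of strictly positive functions in $C^\infty(\overline\Om)$. An \emph{illumination} is a function $g\in C^\infty(\pa\Om)$ with $g\ge0$ and $g\not\equiv0$.

Problem \eqref{pde} has a unique non-negative solution \cite[Section 2]{RZ}, which lies in $C^\infty(\overline\Om)$ by elliptic regularity. The difference $y$ of two solutions $u,u'$ satisfies
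\begin{equation}\label{diff}
\nabla\cdot(D\nabla y)=\big(\sigma+\mu(u+u')\big)y .
\end{equation}
Thus distinct ordered boundary values give strictly ordered solutions in $\Om$. We also use the unique continuation theorem \cite{Aro}: a smooth function with $|\Delta y|\le C(|y|+|\nabla y|)$ on a connected open set is zero if it vanishes to infinite order at one point. In particular, distinct solutions have distinct Taylor series at every point of $\Om$.

Given illuminations $g_1,\dots,g_N$, let $u_j$ and $H_j$ be the solutions and data, and put $u_0=0$. Quantities belonging to a second medium carry a tilde. We ask whether $H_j=\tilde H_j$ for all $j$ forces the media to coincide, under either of the following assumptions.
\begin{itemize}
\item[(A)] $g_j=t_jg$, where $g>0$ on $\pa\Om$ and $0<t_1<\dots<t_N$, and $D=\tilde D$ on $\pa\Om$.
\item[(B)] The $g_j$ are pairwise distinct, $g_1\le g_2\le g_3$, and the two media agree near $\pa\Om$.
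\end{itemize}
Some normalization is necessary, since $(kD,k\sigma,k\mu,\Gamma/k)$ gives the same data for every constant $k>0$.

\begin{remark}\label{rem:RZ}
Put $q_1=\Delta\sqrt D/\sqrt D+\sigma/D$, $q_2=\mu/D^{3/2}$, $q_3=\Gamma\sigma/\sqrt D$ and $q_4=\Gamma\mu/D$. Theorem 4.1 of \cite{RZ} says that $q_1$, $q_2$, one of $q_3,q_4$, and one datum determine all other data. This does not imply non-uniqueness. The datum also fixes the omitted function. Since $q_2q_3/q_4=\sigma/D$, the four functions determine $\Delta\sqrt D/\sqrt D$, and hence determine $D$ from its boundary values.
\end{remark}

We begin by completing the square in \eqref{data}. Define
\begin{equation}\label{params}
\rho=\sqrt{\Gamma\mu},\qquad \gamma=\frac D{\rho^2},\qquad p_2=\frac{\mu}{\rho D},\qquad z_0=\frac{\rho\sigma}{2\mu}.
\end{equation}
This is a bijection from media to quadruples of smooth positive functions. Its inverse is $D=\gamma\rho^2$, $\mu=p_2\rho D$, $\Gamma=\rho^2/\mu$, $\sigma=2\mu z_0/\rho$. Let
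\[
\Lc=\Delta+\nabla\log\gamma\cdot\nabla,\qquad P(z)=p_0+p_1z+p_2z^2,
\]
where the functions $p_1$ and $p_0$ are defined by
\begin{equation}\label{p01}
\Lc\rho=p_1\rho,\qquad \Lc z_0=P(z_0).
\end{equation}

\begin{lemma}\label{lem:normal}
A function $u$ solves the equation in \eqref{pde} if and only if $z=z_0+\rho u$ solves $\Lc z=P(z)$. The datum is $H=z^2-z_0^2$.
\end{lemma}
\begin{proof}
We have $\nabla\cdot(D\nabla u)=\gamma\rho(\Lc-p_1)(z-z_0)$ and $\sigma u+\mu u^2=\gamma\rho p_2(z^2-z_0^2)$. Moreover, $\Gamma\gamma\rho p_2=1$.
\end{proof}

Suppose that two media have the same data. Put $z_j=z_0+\rho u_j$, define $\tz_j$ likewise, and set
\[
c=\tz_0^2-z_0^2,\qquad \eta=\log(\tilde\gamma/\gamma).
\]
Then $z_j$ and $\tz_j$ are positive on $\overline\Om$, and
\begin{equation}\label{system}
\Lc z_j=P(z_j),\qquad \tilde\Lc\tz_j=\tP(\tz_j),\qquad \tz_j^2=z_j^2+c,\qquad j=0,\dots,N .
\end{equation}
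Applying $\frac12\tilde\Lc=\frac12(\Lc+\nabla\eta\cdot\nabla)$ to the last equation gives
\begin{equation}\label{compare}
z_j(\tP-P)(z_j)-z_j\nabla\eta\cdot\nabla z_j-\tfrac12\tilde\Lc c=R_j,
\end{equation}
where
\begin{equation}\label{Rj}
R_j=z_j\tP(z_j)-\tz_j\tP(\tz_j)-\frac{z_j\nabla c\cdot\nabla z_j+\frac14|\nabla c|^2-c|\nabla z_j|^2}{\tz_j^2},\qquad |R_j|\le C(|c|+|\nabla c|).
\end{equation}

\begin{lemma}\label{lem:finish}
Suppose that \eqref{system} holds, $0<u_1<u_2$ and $c=\eta=0$ in $\Om$, and $\rho=\tilde\rho$ on $\pa\Om$. Then the two media coincide.
\end{lemma}
\begin{proof}
We have $\Lc=\tilde\Lc$ and $z_j=\tz_j$. The quadratics $P$ and $\tP$ agree at $z_0<z_1<z_2$, so they are equal. By \eqref{p01}, $\nabla\cdot(\gamma\rho^2\nabla(\tilde\rho/\rho))=0$, and therefore $\tilde\rho=\rho$. Thus all four functions in \eqref{params} agree.
\end{proof}

\section{Theory of the identification problem}\label{sec:theory}

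\subsection{Determination at the boundary}

In this subsection $n\ge2$ is arbitrary. The Loewner matrix of $f\in C^1(0,\infty)$ at distinct points $t_1,\dots,t_k$ has entries $(f(t_i)-f(t_j))/(t_i-t_j)$ for $i\ne j$, and $f'(t_i)$ on the diagonal. We recall Loewner's theorem \cite{Loe}; see also \cite[Chapter V]{Bha}.

\begin{theorem}[Loewner]\label{th:loewner}
If $f\in C^1(0,\infty)$ is non-negative and all its Loewner matrices are positive semidefinite, then
\[
f(t)=\alpha_0+\alpha_1t+\int_{(0,\infty)}\frac{t}{t+s}\,dm(s),
\]
where $\alpha_0,\alpha_1\ge0$ and $m$ is a non-negative measure with $\int(1+s)^{-1}dm(s)<\infty$.
\end{theorem}

Fix a medium and a pattern $g>0$, and let $u^t$ be the solution with boundary value $tg$. By the implicit function theorem, $t\mapsto u^t$ is $C^1$ from $(0,\infty)$ to $C^2(\overline\Om)$.

\begin{lemma}\label{lem:loewner}
Let $L(x)$ be the Loewner matrix of $t\mapsto u^t(x)$ at distinct positive $t_1,\dots,t_k$, and let $\lambda(x)$ be its least eigenvalue. Then $\lambda\ge0$ on $\overline\Om$. Moreover, $\lambda\ge\varphi$ near $\pa\Om$ for a smooth function $\varphi$ with $\varphi=0$ and $\pa_\nu\varphi<0$ on $\pa\Om$.
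\end{lemma}
\begin{proof}
Let $U=\operatorname{diag}(u^{t_1},\dots,u^{t_k})$. By \eqref{diff} and the $t$-derivative of \eqref{pde},
\begin{equation}\label{matrix}
\nabla\cdot(D\nabla L)=\sigma L+\mu(UL+LU).
\end{equation}
On $\pa\Om$ every entry of $L$ equals $g$, so $\lambda\ge0$ there. Each entry is positive in $\Om$ by the maximum principle.

Fix $x\in\Om$ and a unit eigenvector $\xi$ of $L(x)$ for $\lambda(x)$. The function $\ell=\xi^TL\xi$ satisfies $\ell\ge\lambda$, with equality at $x$, and
\begin{equation}\label{touch}
\nabla\cdot(D\nabla\ell)(x)=(\sigma+2\mu\,\xi^TU\xi)\lambda(x).
\end{equation}
The factor in parentheses lies in $(0,M]$ for a constant $M$. Hence $\lambda$ has no negative minimum, and $\lambda\ge0$.

Next we show that $\lambda\not\equiv0$. Otherwise, on the open set where $L$ has its largest rank, $\ker L$ is a non-trivial smooth vector bundle. Let $\xi(x)$ be any local smooth section. Differentiating $L\xi=0$ gives $(\pa_iL)\xi=-L\pa_i\xi$, so $\xi^T(\pa_iL)\xi=0$. Then \eqref{matrix} gives $\xi^T(\Delta L)\xi=0$. Expanding $\xi^T\Delta(L\xi)=0$, we obtain
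\[
\sum_i(\pa_i\xi)^TL\,\pa_i\xi=0 .
\]
Since $L\ge0$, each $\pa_i\xi$ is again a section of $\ker L$. It follows that $(\pa_iL)\xi=0$ for every section $\xi$. Differentiating once more gives $(\Delta L)\xi=0$, and \eqref{matrix} yields $LU\xi=0$. Thus $\ker L$ is invariant under $U$. The diagonal entries of $U$ are distinct, so $\ker L$ contains a coordinate vector. This contradicts $L_{ii}>0$.

Consequently $\lambda\ge\varepsilon>0$ on a closed ball $\mathcal B\subset\Om$. Let $\varphi$ solve $\nabla\cdot(D\nabla\varphi)=M\varphi$ in $\Om\setminus\mathcal B$, with $\varphi=\varepsilon$ on $\pa\mathcal B$ and $\varphi=0$ on $\pa\Om$. At a negative minimum of $\lambda-\varphi$, the function $\ell-\varphi$ would also have a minimum, while \eqref{touch} would give
\[
\nabla\cdot(D\nabla(\ell-\varphi))\le M(\lambda-\varphi)<0 .
\]
Hence $\lambda\ge\varphi$. Finally, $\pa_\nu\varphi<0$ on $\pa\Om$ by Hopf's lemma.
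\end{proof}

The next lemma says that the boundary current is never a rational function of the intensity of low degree, even on a finite set of intensities.

\begin{lemma}\label{lem:irrational}
Let $x_0\in\pa\Om$ and $\psi(t)=\pa_\nu u^t(x_0)$. Let $A,B$ be real polynomials with $\deg A\le3$ and $\deg B\le5$. If $A\psi=B$ at ten distinct positive points, then $A=B=0$.
\end{lemma}
\begin{proof}
It is enough to prove $A=0$, so suppose $A\ne0$. Label the points $t_1>\dots>t_{10}$, and consider the ninth divided difference
\[
\Phi(x)=\sum_{j=1}^{10}\frac{A(t_j)^2\,u^{t_j}(x)}{\prod_{i\ne j}(t_j-t_i)} .
\]
Such a difference annihilates polynomials of degree at most $8$. Hence $\Phi=0$ on $\pa\Om$, where $u^t=tg$. Also $\pa_\nu\Phi(x_0)=0$, because $A^2\psi=AB$ at the ten points.

By Lemma \ref{lem:loewner}, Theorem \ref{th:loewner} applies to $t\mapsto u^t(x)$, with a measure $m_x$. Expand in partial fractions:
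\[
\frac{A(-s)}{\prod_{i\le5}(t_i+s)}=\sum_{i\le5}\frac{\xi_i}{t_i+s}.
\]
Here $\xi\neq0$, and $\sum_i\xi_i=0$ since $\deg A\le3$. With $L$ the Loewner matrix at $t_1,\dots,t_5$, we obtain
\[
\Phi(x)=\int\frac{sA(-s)^2\,dm_x(s)}{\prod_{j\le10}(t_j+s)}\ \ge\ \int\frac{sA(-s)^2\,dm_x(s)}{\prod_{i\le5}(t_i+s)^2}=\xi^TL(x)\xi\ \ge\ |\xi|^2\varphi(x)
\]
near $\pa\Om$. Therefore $\pa_\nu\Phi(x_0)<0$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:boundary}
Assume {\rm(A)} with $N\ge10$, and $H_j=\tilde H_j$ for all $j$. Then $\rho=\tilde\rho$ on $\pa\Om$, and $c$ and $\eta$ vanish to infinite order on $\pa\Om$.
\end{proposition}
\begin{proof}
On $\pa\Om$ we have $H_j=\Gamma\sigma gt_j+\Gamma\mu g^2t_j^2$, so the data determine $\Gamma\sigma$ and $\Gamma\mu$ there. Together with $D=\tilde D$, this gives $\rho=\tilde\rho$ and $c=\eta=0$ on $\pa\Om$.

Fix $x_0\in\pa\Om$. At this point, for $j\ge1$,
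\[
z_j=z_0+\rho gt_j,\qquad \pa_\nu z_j=\rho\psi(t_j)+\pa_\nu z_0+gt_j\pa_\nu\rho .
\]
The gradients of $c$ and $\eta$ are normal. Multiplying \eqref{compare} by $z_j^2$ gives
\[
(z_j^3\,\pa_\nu\eta-z_j\,\pa_\nu c)\,\pa_\nu z_j=z_j^3(\tP-P)(z_j)-\tfrac12z_j^2\tilde\Lc c+\tfrac14(\pa_\nu c)^2 .
\]
This is a relation of the kind in Lemma \ref{lem:irrational}. Hence $\pa_\nu\eta=\pa_\nu c=0$ on $\pa\Om$.

Let $\delta$ be the distance to $\pa\Om$. Suppose inductively that $\eta=O(\delta^k)$ and $c=O(\delta^{k+1})$ for some $k\ge1$. Let $\eta_k$ and $c_k$ be the coefficients of $\delta^k$ and $\delta^{k+1}$ along the normal at $x_0$. We have $R_j=O(\delta^k)$, so \eqref{compare} for three indices shows that the coefficients of $\tP-P$ are $O(\delta^{k-1})$. Divide \eqref{compare} by $\delta^{k-1}$ and approach $x_0$ along the normal. For a polynomial $q$ of degree at most two, independent of $j$, we get
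\[
z_jq(z_j)+k\eta_k\,z_j\pa_\nu z_j-\tfrac12k(k+1)c_k=0 .
\]
Lemma \ref{lem:irrational} gives $\eta_k=0$. The remaining cubic in $z_j$ has ten roots, so $c_k=0$. This completes the induction.
\end{proof}

\subsection{An identity for the coefficients in the plane}

Now let $n=2$. Write $\pa=\pa_{x_1}-i\pa_{x_2}$ and $\pb=\pa_{x_1}+i\pa_{x_2}$, so that $\Delta=\pa\pb$. Define $h\in C^\infty(\overline\Om;\mathbb C)$ by
\[
h=\pb\log(p_2+\tilde p_2)-\frac{\tilde p_2\,\pb\log\gamma+p_2\,\pb\log\tilde\gamma}{2(p_2+\tilde p_2)} .
\]
The following result is the main step. Its proof is local and uses no ordering of the illuminations.

\begin{proposition}\label{prop:identity}
Suppose that two planar media have the same data for $376$ distinct illuminations. Then
\begin{equation}\label{identity}
\pb^2\eta=h\,\pb\eta
\end{equation}
at every point of $\Om$ where $c\ne0$ and $\nabla\eta\ne0$.
\end{proposition}

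\begin{proof}
Fix such a point $x_0$. Since \eqref{identity} is symmetric in the two media, we may assume $c>0$ near $x_0$. The functions $z_j/\sqrt c$ and $\tz_j/\sqrt c$ solve a system of the form \eqref{system}, in which $\gamma,\tilde\gamma$ are multiplied by $c$ and $p_2,\tilde p_2$ by $\sqrt c$. This changes neither $\eta$ nor $h$. We may therefore assume $c=1$.

\medskip\noindent\emph{Step 1: A first-order system.}
Put $b=\frac12\pa\log\gamma$ and $\beta=\frac12\pa\eta$, so that $\Lc=\pa\pb+b\pb+\bar b\pa$. Dropping the index $j$, let
\[
a=z+\tz,\qquad v=\pa a/a,\qquad w=\pb a/a .
\]
Then $z=\frac12(a-a^{-1})$ and $\tz=\frac12(a+a^{-1})$, and we have $\pa z=\tz v$ and $\pa\tz=zv$. With $T=\pb v=\pa w$, the two differential equations in \eqref{system} read
\begin{align*}
\tz T+zvw+\tz(bw+\bar bv)&=P(z),\\
zT+\tz vw+z\big((b+\beta)w+(\bar b+\bar\beta)v\big)&=\tP(\tz).
\end{align*}
Since $\tz^2-z^2=1$, they are equivalent to
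\begin{align}
vw+z\tz(\beta w+\bar\beta v)&=F, & F&=\tz\tP(\tz)-zP(z),\label{HJ}\\
\pb v=\pa w&=G-(b-z^2\beta)w-(\bar b-z^2\bar\beta)v, & G&=\tz P(z)-z\tP(\tz).\label{EL}
\end{align}
From now on $T$ stands for the right-hand side of \eqref{EL}. Put
\[
W=v+z\tz\beta,\qquad E=F+z^2\tz^2\beta\bar\beta .
\]
Then \eqref{HJ} says that $W(w+z\tz\bar\beta)=E$, and \eqref{EL} says that
\begin{align*}
\pb W&=\mathsf A:=T+(z^2+\tz^2)\beta w+z\tz\,\pb\beta,\\
\pa(w+z\tz\bar\beta)&=\mathsf B:=T+(z^2+\tz^2)\bar\beta v+z\tz\,\pa\bar\beta .
\end{align*}
The expression $E$ is a Laurent polynomial in $a$, with exponents in $[-4,4]$ and leading coefficient $\beta\bar\beta/16\ne0$. Let $\pa_0,\pb_0$ denote differentiation of coefficients only, and put $\mathsf M=\pa_0E+aE_av-W\mathsf B$. Whenever we can divide by $E$, we obtain
\begin{equation}\label{vw}
v=W-z\tz\beta,\qquad w=E/W-z\tz\bar\beta,
\end{equation}
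and the closed system
\begin{equation}\label{closed}
\pa a=av,\qquad \pb a=aw,\qquad \pa W=W\mathsf M/E,\qquad \pb W=\mathsf A .
\end{equation}

\medskip\noindent\emph{Step 2: The compatibility curve.}
Let $\K$ be an algebraic closure of the fraction field of $\mathbb C[[x-x_0]]$, and replace smooth functions by their Taylor series at $x_0$. The derivations $\pa,\pb$ extend uniquely to $\K$, and they commute there.

Now regard $a$ and $W$ as indeterminates. Define $z,\tz$ as in Step 1 and $v,w$ by \eqref{vw}, and extend $\pa,\pb$ to $\K(a,W)$ by \eqref{closed}. By construction, \eqref{HJ} and \eqref{EL} hold in this field. In particular, the commutator $[\pa,\pb]$ annihilates $\K$ and $a$. Put
\[
\mathcal C=E^2\,\frac{[\pa,\pb]W}{W}=E^2\,\pa(\mathsf A/W)-E\,\pb\mathsf M+\mathsf M\,\pb E .
\]

To bound its degree, let $\Rc(d;i,j)$ be the set of sums $\sum_{r=i}^jf_rW^r$ in which $f_r\in\K[a,a^{-1}]$ has exponents of absolute value at most $d-2r$. The three parameters add under multiplication. By inspection,
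\begin{gather*}
E\in\Rc(4;0,0),\qquad v\in\Rc(2;0,1),\qquad w\in\Rc(2;-1,0),\\
\mathsf A,\mathsf B\in\Rc(4;-1,1),\qquad \mathsf A/W\in\Rc(2;-2,0),\qquad \mathsf M\in\Rc(6;0,2).
\end{gather*}
For $f\in\K[a,a^{-1}]$ we have
\begin{equation}\label{leibniz}
\begin{aligned}
\pb(fW^r)&=(\pb_0f+af_aw+rf\mathsf A/W)W^r,\\
E\pa(fW^r)&=(E\pa_0f+af_aEv+rf\mathsf M)W^r .
\end{aligned}
\end{equation}
Thus $\pb$ maps $\Rc(d;i,j)$ into $\Rc(d+2;i-2,j)$, and $E\pa$ maps it into $\Rc(d+6;i,j+2)$. It follows that $\mathcal C\in\Rc(12;-2,2)$. Hence $a^{16}W^2\mathcal C$ is a polynomial of degree at most $32$ in $a$ and at most $4$ in $W$.

\medskip\noindent\emph{Step 3: $\mathcal C$ is not zero.}
Put $\kappa=a^2/4$ and $W=\kappa\beta\tau$. In this step $O(a^r)$ denotes a rational function of $a$, with coefficients in $\K(\tau)$, of degree at most $r$. Each of $z^2,\tz^2,z\tz$ is $\kappa+O(1)$, while $F,G=O(a^3)$ and $E=\kappa^2\beta\bar\beta+O(a^3)$. Therefore
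\begin{align*}
v&=\kappa\beta(\tau-1)+O(a), & \mathsf A&=\kappa^2\beta\bar\beta(\tau+3\tau^{-1}-4)+O(a^3),\\
w&=\kappa\bar\beta(\tau^{-1}-1)+O(a), & \mathsf B&=\kappa^2\beta\bar\beta(3\tau+\tau^{-1}-4)+O(a^3).
\end{align*}
Using $\pa\kappa=2\kappa v$, $\pb\kappa=2\kappa w$ and $\pa E/E=4v+O(a)$, we find
\[
\frac{\pa\tau}{\tau}=-3\kappa\beta(\tau-1)^2+O(a),\qquad \frac{\pb\tau}{\tau}=3\kappa\bar\beta\,\frac{(\tau-1)^2}{\tau^2}+O(a).
\]
In particular, $\pa$ and $\pb$ raise the degree in $a$ by at most two. Differentiating again gives
\[
\pa\Big(\frac{\pb\tau}\tau\Big)=-12\kappa^2\beta\bar\beta\,\frac{(\tau-1)^3}{\tau^2}+O(a^3),\qquad
\pb\Big(\frac{\pa\tau}\tau\Big)=-12\kappa^2\beta\bar\beta\,\frac{(\tau-1)^3}{\tau}+O(a^3).
\]
Consequently
\[
\frac{\mathcal C}{E^2}=\frac{[\pa,\pb]\tau}{\tau}=12\kappa^2\beta\bar\beta\,\frac{(\tau-1)^4}{\tau^2}+O(a^3)\ne0 .
\]

\medskip\noindent\emph{Step 4: An invariant component.}
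The solutions with $j=0,\dots,376$ give $377$ points $(a_j,W_j)\in\K^2$. The $a_j$ are distinct, because the $z_j$ have distinct Taylor series. Discard the at most eight indices with $E(a_j)=0$. At least $369$ points remain, and they have $W_j\ne0$. By Step 1, evaluation at each of them commutes with $\pa$ and $\pb$ on the ring $\K[a^{\pm1},W^{\pm1},E^{-1}]$. Since the derivations commute on $\K$, all these points are zeros of $\mathcal C$.

By \eqref{leibniz}, the derivations
\[
\mathcal D_1=a^6E\,\pa,\qquad \mathcal D_2=a^6W^2\,\pb
\]
preserve $\K[a,W]$. They raise the degree in $a$ by at most $12$, and the degree in $W$ by at most $2$.

Let $Q$ be an irreducible factor of $a^{16}W^2\mathcal C$, of degrees $(d,e)$ in $(a,W)$. If $Q$ vanishes at one of our points, then so do $\mathcal D_1Q$ and $\mathcal D_2Q$. Unless $Q$ divides both of them, B\'ezout's theorem on $\mathbb P^1\times\mathbb P^1$ bounds the number of such points by
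\[
d(e+2)+e(d+12)=2de+2d+12e .
\]
The sum of these bounds over all factors is at most $2\cdot32\cdot4+2\cdot32+12\cdot4=368$. So some factor $Q$ exceeds its bound, and therefore divides $\mathcal D_1Q$ and $\mathcal D_2Q$. This $Q$ vanishes at several points with distinct $a_j$ and with $W_j\neq0$. Thus it has positive degree in $W$, and it is not a multiple of $W$.

Let $\mathbb F$ be the fraction field of $\K[a,W]/(Q)$. In $\mathbb F$ the element $a$ is transcendental over $\K$, and $W$ and $E$ are non-zero. Hence $\pa,\pb$ descend to $\mathbb F$, and \eqref{HJ} and \eqref{EL} hold there.

\medskip\noindent\emph{Step 5: Expansion at infinity.}
The field $\mathbb F$ is a finite extension of $\K(z)$ and contains $\tz$, where $\tz^2=z^2+1$. The field of Puiseux series in $z^{-1}$ over $\K$ is algebraically closed. We can therefore embed $\mathbb F$ in it, over $\K(z)$, choosing the branch
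\[
\tz=-z\,(1+z^{-2})^{1/2}.
\]
Put $V=\pa z=\tz v$ and $V_*=\pb z=\tz w$. A derivation on an algebraic extension in characteristic zero is determined by its restriction to the base field. Thus on $\mathbb F$ we have $\pa=\pa_0+V\,d/dz$ and $\pb=\pb_0+V_*\,d/dz$, where $\pa_0,\pb_0$ act on the coefficients of the series. With a prime for $d/dz$, the equation $\Lc z=P(z)$ and equation \eqref{HJ} become
\begin{gather}
\pb_0V+V_*V'=\pa_0V_*+VV_*'=P(z)-bV_*-\bar bV,\label{P1}\\
\frac{VV_*}{z(z^2+1)}+\beta V_*+\bar\beta V=-(p_2+\tilde p_2)z^2+O(z).\label{P2}
\end{gather}
The sign of the branch matters here: it produces $p_2+\tilde p_2$, which cannot vanish.

Let $\deg$ denote the leading exponent in $z$, and suppose first that $r=\deg V\ge\deg V_*$. Equation \eqref{P2} forces $r\ge2$. In \eqref{P1} we then have $\deg(V_*V')\le r$ and $\deg V'=r-1$, so $\deg V_*\le1$. Returning to \eqref{P2}, we conclude that $r=2$ and
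\[
V=-yz^2+\text{lower terms},\qquad V_*=\theta z+\text{lower terms},\qquad y=\frac{p_2+\tilde p_2}{\bar\beta},
\]
for some $\theta\in\K$, possibly zero. The coefficients of $z^2$ in \eqref{P1} give
\[
-\pb y-2\theta y=-\theta y=p_2+\bar by .
\]
Eliminating $\theta$ yields $\pb y=p_2+\bar by$, that is,
\[
\frac{\pb\bar\beta}{\bar\beta}=\pb\log(p_2+\tilde p_2)-\bar b-\frac{p_2\bar\beta}{p_2+\tilde p_2}=h .
\]
This is an identity of Taylor series, and its constant term is \eqref{identity} at $x_0$. If $\deg V_*>\deg V$, the same argument with barred and unbarred symbols exchanged gives the complex conjugate of \eqref{identity}.
\end{proof}

\subsection{An expanding vector field}

Suppose that $0<u_1<u_2<u_3$ on $\overline\Om$. Define
\[
f_1=\frac{u_2}{u_1}-1>0,\qquad f_3=\frac{u_2}{u_3}-1<0,\qquad X=Du_2^2\,(f_1\nabla f_3-f_3\nabla f_1).
\]

\begin{lemma}\label{lem:X}
The smooth vector field $X$ has the following properties.
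\begin{itemize}
\item[(i)] $\nabla\cdot X\ge0$, and $\nabla\cdot X$ does not vanish identically on any non-empty open set.
\item[(ii)] Suppose that, at some point, $\xi\cdot\nabla z_j=q(z_j)$ for $j=0,1,2,3$, where $\xi$ is a vector and $q$ is a polynomial of degree at most two. Then $\xi\cdot X=0$ at that point.
\end{itemize}
\end{lemma}
\begin{proof}
For $r=u_i/u_2$, equation \eqref{pde} gives $\nabla\cdot(Du_2^2\nabla r)=\mu u_2^3\,r(r-1)$. Since $f_i=r^{-1}-1$, it follows that
\begin{equation}\label{fi}
\nabla\cdot(Du_2^2\nabla f_i)=\mu u_2^3f_i+2Du_2u_i|\nabla f_i|^2,\qquad i=1,3 .
\end{equation}
Therefore
\[
\nabla\cdot X=2Du_2\big(u_3f_1|\nabla f_3|^2-u_1f_3|\nabla f_1|^2\big)\ge0 .
\]
If this vanished on an open set, then $\nabla f_1=0$ there, and \eqref{fi} would give $\mu u_2^3f_1=0$. This proves (i).

For (ii), observe that
\[
X=Du_2^2f_1f_3\,\nabla\log\frac{(z_3-z_2)(z_1-z_0)}{(z_3-z_0)(z_2-z_1)} .
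\]
If $q(z)=q_0+q_1z+q_2z^2$, then $\xi\cdot\nabla\log|z_i-z_j|=q_1+q_2(z_i+z_j)$. The four terms cancel.
\end{proof}

\section{Uniqueness for the identification problem}\label{sec:unique}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $\Om\subset\mathbb R^2$ be a bounded connected open set with smooth boundary. Let $(D,\sigma,\mu,\Gamma)$ and $(\tilde D,\tilde\sigma,\tilde\mu,\tilde\Gamma)$ be strictly positive and smooth on $\overline\Om$. Let $g_1,\dots,g_N$ be illuminations with $N\ge376$, and assume {\rm(A)} or {\rm(B)}. If $H_j=\tilde H_j$ in $\Om$ for $j=1,\dots,N$, then
\[
(D,\sigma,\mu,\Gamma)=(\tilde D,\tilde\sigma,\tilde\mu,\tilde\Gamma)\quad\text{in }\Om .
\]
\end{theorem}

\begin{proof}
Under (A) we apply Proposition \ref{prop:boundary}. Under (B) we replace $\Om$ by a slightly smaller smooth domain, whose boundary lies in the region where the media agree. In both cases $0<u_1<u_2<u_3$ on $\overline\Om$, the functions $c$ and $\eta$ vanish to infinite order on $\pa\Om$, and $\rho=\tilde\rho$ on $\pa\Om$.

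Let $\Vc=(\nabla\eta,\nabla^2\eta)$, and let $X$ be the field of Lemma \ref{lem:X}. We claim that
\begin{equation}\label{gronwall}
|(X\cdot\nabla)\Vc|\le C|\Vc|\quad\text{in }\Om .
\end{equation}
The union of the open sets
\[
\Om_1=\{c\ne0,\ \nabla\eta\ne0\},\qquad \Om_2=\operatorname{int}\{c=0\},\qquad \Om_3=\operatorname{int}\{\nabla\eta=0\}
\]
is dense in $\Om$. By continuity, it suffices to prove \eqref{gronwall} on each of them.

On $\Om_1$ we use Proposition \ref{prop:identity}. Every third derivative of $\eta$ is a linear combination of $\pa\pb^2\eta$, $\pb^3\eta$ and their conjugates. Differentiating \eqref{identity} thus gives $|\nabla\Vc|\le C|\Vc|$. The constant is uniform on $\Om_1$, because $h$ is smooth on all of $\overline\Om$.

On $\Om_2$, equation \eqref{compare} reduces to $\nabla\eta\cdot\nabla z_j=(\tP-P)(z_j)$. Lemma \ref{lem:X}(ii) gives $X\cdot\nabla\eta=0$. Differentiating this once and twice gives \eqref{gronwall}, with a constant depending on $\|X\|_{C^2(\overline\Om)}$.

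On $\Om_3$ both sides of \eqref{gronwall} vanish. The claim follows.

Let $\mathcal G=\{x\in\Om:\Vc(x)\ne0\}$. Along a trajectory of $X$ that starts in $\mathcal G$, inequality \eqref{gronwall} gives
\[
|\Vc(x(t))|\ge e^{-C|t|}\,|\Vc(x(0))| .
\]
Since $\Vc=0$ on $\pa\Om$, the trajectory stays in a compact subset of $\mathcal G$ on bounded time intervals. Hence the flow $\phi_t$ of $X$ is a group of diffeomorphisms of $\mathcal G$. By Liouville's formula,
\[
|\mathcal G|=|\phi_1(\mathcal G)|=\int_{\mathcal G}\exp\Big(\int_0^1(\nabla\cdot X)(\phi_t(x))\,dt\Big)\,dx .
\]
If the open set $\mathcal G$ were non-empty, Lemma \ref{lem:X}(i) would make the right-hand side larger than $|\mathcal G|$. Thus $\mathcal G$ is empty, $\eta$ is constant, and $\eta=0$.

By \eqref{compare}, the cubic polynomial $z\mapsto z(\tP-P)(z)-\frac12\Lc c$ now takes the values $R_j$ at the four nodes $z_0<z_1<z_2<z_3$. These nodes are uniformly separated on $\overline\Om$. Lagrange interpolation of the constant term, together with \eqref{Rj}, gives
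\[
|\Delta c|\le C(|c|+|\nabla c|).
\]
The extension of $c$ by zero is smooth on $\mathbb R^2$ and satisfies the same inequality. So $c=0$ by unique continuation, and Lemma \ref{lem:finish} completes the proof.
\end{proof}

For analytic media, the boundary argument is already sufficient.

\begin{theorem}\label{th:analytic}
Let $n\ge2$, and let two media be real-analytic in a neighborhood of $\overline\Om$. Assume {\rm(A)} with $N\ge10$. If $H_j=\tilde H_j$ in $\Om$ for all $j$, then the two media coincide.
\end{theorem}
\begin{proof}
The functions $c$ and $\eta$ are analytic near $\overline\Om$. By Proposition \ref{prop:boundary} they vanish to infinite order on $\pa\Om$, so they vanish identically. Now apply Lemma \ref{lem:finish}.
\end{proof}

\section{Examples of non-uniqueness}\label{sec:examples}

In this section $\Om$ is the unit disk, $r=|x|$, and a prime denotes $d/dr$. We specify media by the four functions in \eqref{params}. The first example shows that the ordering condition cannot simply be deleted from (B), however many illuminations are used.

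\begin{proposition}\label{prop:rotate}
There are two distinct media that agree near $\pa\Om$ and have the same data for all the illuminations
\[
g_y(x)=\frac{4}{J_0(1)\,|x-y|^2},\qquad |y|=2,
\]
where $J_0$ is the Bessel function of order zero.
\end{proposition}
\begin{proof}
For the first medium take $\gamma=p_2=1$, $z_0=\frac12$ and $\rho=J_0(r)$. Then $p_1=-1$ and $P(z)=(z-\frac12)^2$. Direct differentiation shows that $z_y=\frac12+4|x-y|^{-2}$ satisfies
\[
\Delta z_y=P(z_y),\qquad r\,\pa_rz_y=q(z_y),\qquad q(z)=-(z-\tfrac12)+(1-\tfrac{r^2}4)(z-\tfrac12)^2 .
\]
The same two equations hold for $z_0$. The illumination corresponding to $z_y$ is $g_y$.

Let $\tilde\rho\ne\rho$ be radial and close to $\rho$ in $C^2$, with $\tilde\rho-\rho$ smooth and compactly supported in $\{0<r<1\}$. Define a radial function $\eta$ by
\[
\eta'=-\frac{r(\Delta\tilde\rho+\tilde\rho)}{r\tilde\rho'+(2-r^2/4)\tilde\rho},\qquad \eta(1)=0 .
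\]
The denominator is positive, since $J_0\ge\frac34$ and $|J_0'|\le\frac12$ on $[0,1]$. The function $\eta'$ is small and compactly supported in $(0,1)$.

Put $\tilde\gamma=e^\eta$, $\tz_0=\frac12$ and $\tP=P+(\eta'/r)q$. Then $\tilde p_2>0$ and
\[
\tilde p_1=-1-(\eta'/r)(2-r^2/4).
\]
The definition of $\eta'$ says exactly that $\tilde\Lc\tilde\rho=\tilde p_1\tilde\rho$. Also $\tilde\Lc z=\tP(z)$ for $z=z_0$ and for every $z=z_y$. Thus \eqref{p01} holds, and $\tP$ is the polynomial of the medium $(\tilde\gamma,\tilde\rho,\tilde p_2,\tz_0)$. This medium agrees with the first one near $\pa\Om$. By Lemma \ref{lem:normal}, both have the data $z_y^2-\frac14$.
\end{proof}

The second example shows that at least four intensities are needed under (A).

\begin{proposition}\label{prop:three}
For every radial medium there is a different medium with the same value of $D$ on $\pa\Om$ and the same data for $g=1,2,3$.
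\end{proposition}
\begin{proof}
The functions $z_0,\dots,z_3$ are radial. The $4\times4$ matrix with rows $(z_j',1,z_j,z_j^2)$ is invertible for $0<r<1$. Otherwise Lemma \ref{lem:X}(ii) would make the normal component of $X$ vanish on a circle. By the divergence theorem, this contradicts Lemma \ref{lem:X}(i).

Take $0\ne\chi\in C_c^\infty(0,1)$ and put $\tz_j=(z_j^2+\varepsilon\chi(r))^{1/2}$. For small $\varepsilon\neq0$, the four linear equations
\[
\Lc\tz_j+\eta'\tz_j'=\tilde p_0+\tilde p_1\tz_j+\tilde p_2\tz_j^2,\qquad j=0,\dots,3,
\]
have a unique smooth solution $(\eta',\tilde p_0,\tilde p_1,\tilde p_2)$. It is close to $(0,p_0,p_1,p_2)$, and equal to it outside the support of $\chi$.

Set $\eta(1)=0$ and $\tilde\gamma=e^\eta\gamma$. The radial solution of $\tilde\Lc\tilde\rho=\tilde p_1\tilde\rho$ that equals $\rho$ near the origin is positive for small $\varepsilon$. Multiply it by a constant so that $\tilde\rho(1)=\rho(1)$. The medium $(\tilde\gamma,\tilde\rho,\tilde p_2,\tz_0)$ then has $\tilde D=D$ on $\pa\Om$, and the $\tz_j$ correspond to the illuminations $1,2,3$. Its data are $\tz_j^2-\tz_0^2=z_j^2-z_0^2$. It differs from the given medium because $\tz_0\ne z_0$.
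\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that one fixed finite scan of the light intensity determines all four coefficients of every smooth positive planar medium in 2P-PAT, once $D$ is known on the boundary. Changing the intensity therefore gives a guarantee that rotating the source does not. The least number of intensities that always suffices lies between $4$ and $376$. The upper bound comes from a degree count, and we do not expect it to be sharp. Our results concern uniqueness only, and we have not proved a stability estimate. In dimension $n\ge3$ we have treated only analytic media, since Proposition \ref{prop:identity} uses two dimensions in an essential way.

\end{document}
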